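\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Y}{\tilde{\mathcal{Y}}}
\newcommand{\Ys}{\mathcal{Y}^{*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Error Probability of Median Consensus Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines the worst-case error probability of median consensus embedding (MCE), the geometric median of $m$ random low-dimensional embeddings of a dataset.
Tomo and Yoneoka bounded this probability by $K\exp(-m\eta)$ for large $m$, with unspecified constants and a unique target.
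Let $\gamma$ be the slope at which the population objective grows outside a neighborhood of its minimizers.
For the Frobenius distance between distance matrices, we prove that MCE misses this neighborhood with probability at most
$\min\{12,\,C/(1+\gamma\sqrt m)\}\,(1-\gamma^2)^{m/2}$, where $C$ is an absolute constant.
The bound holds for every $m$, needs no uniqueness, and does not depend on the number of data points or the embedding dimension.
No estimator improves on it by more than a constant factor and, for odd $m$, one additional run.
The same rate holds for every distance with a finite entropy integral, with a constant that must in general depend on the number of data points.
\end{abstract}

\section{Introduction}

Nonlinear dimensionality reduction methods, such as $t$-SNE and UMAP, return different embeddings when they are started from different random initial values.
To remove this variability, \citet{tomo2025} introduced median consensus embedding (MCE), which is the geometric median of $m$ independent runs in a metric space of embeddings.
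Their main theorem states that MCE deviates from a population target by $\epsilon$ or more with probability at most $K\exp(-m\eta)$ once $m>M$.

However, the theorem does not say how many runs are needed.
Its constants are not quantified, and $K$ is the size of a net in a space whose dimension is proportional to the number of data points.
This number is in the hundreds or thousands in their experiments, whereas $10$ to $20$ runs already gave stable results.
It is also unknown whether another way of combining the runs would fail less often.

In this study, we answer both questions in terms of a single margin parameter $\gamma$.
Our contributions are the following.
\begin{enumerate}
\item For the distance used to implement MCE, we show that one may take $M=0$, $K=12$, and $\eta=-\frac12\log(1-\gamma^2)$, with both assumptions of the original theorem removed. We then replace $12$ by $C/(1+\gamma\sqrt m)$.
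\item We prove a matching lower bound for all estimators. Thus, the exponent and the polynomial factor are both optimal.
\item We obtain the same rate for general distance functions, and we show that the constant cannot be dimension-free for all of them.
\item We give a dimension-free finite-sample bound whose exponent adapts to the distribution of the runs.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and reviews earlier results.
Section~\ref{sec:main} states the theorems, Section~\ref{sec:algo} draws their practical consequences, and Section~\ref{sec:disc} discusses their limits.
All proofs are in the appendices.

\section{Preliminaries and Related Works}
\label{sec:prelim}

We begin with notation and then turn to the known guarantees for medians.

\subsection{Problem Setup}

We use the setting of \citet{tomo2025}.
An embedding of $n$ data points is a matrix $y\in\mathbb{R}^{n\times p}$ whose rows $y_{(i)}$ satisfy $\sum_i y_{(i)}=0$ and $\sum_i\|y_{(i)}\|_2^2=n$.
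Identifying embeddings that differ by an orthogonal transformation gives the space $\Y$.
Let $d$ be a distance function under which $\Y$ is compact.
The main example is the \emph{Frobenius distance}
\begin{align*}
d(y,y')=\|X(y)-X(y')\|_F,\qquad X(y)_{(ij)}:=\|y_{(i)}-y_{(j)}\|_2 .
\end{align*}

Let $y_1,\ldots,y_m$ be i.i.d.\ with an arbitrary Borel law $\mu$ on $\Y$, and let $\mu_m$ be their empirical measure.
We write $\mu f:=\int f\,d\mu$ and
\begin{align*}
F_\mu(y):=\int d(z,y)\,d\mu(z),\qquad F:=F_\mu,\qquad F_m:=F_{\mu_m}.
\end{align*}
An MCE $\hat y$ is any measurable choice of a minimizer of $F_m$.
The true embeddings are the minimizers of $F$.
They form a nonempty compact set $\Ys$, on which $F$ takes the value $F^*$.
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Consistency of Medians}

Theorem~3.1 of \citet{tomo2025} assumes that $\Ys=\{y^*\}$ and that certain moment-generating functions are finite.
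It concludes that, for each $\epsilon>0$, there are $M$, $K$, and $\eta>0$ with
\begin{align}
\label{eq:old}
\Pr\left(d(\hat y,y^*)\ge\epsilon\right)\le K\exp(-m\eta)\quad\text{for }m>M.
\end{align}
Asymptotic large deviation bounds for Fr\'echet mean sets, including medians, were obtained by \citet{evans2024}.
\citet{jaffe2024} proved large deviation principles for barycenters in several specific spaces.
These results are limits as $m\to\infty$ for a fixed distribution.

Finite-sample bounds are known for the unconstrained geometric median in Euclidean, Banach, and Hadamard spaces \citep{minsker2015,minsker2023,schotz2025}.
There the objective is convex, whereas MCE minimizes over a nonconvex subset of a sphere.
The bounds of \citet{zekhnini2026} allow nonconvexity and nonunique minimizers, but they grow with the dimension.
For median rankings, \citet{korba2017} obtained an exponent of the same form as ours, with a prefactor that grows with the number of items.

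\subsection{Dimension-Free Uniform Bounds}

\citet{carmel2026} showed that $O(\epsilon^{-2}\delta^{-1})$ samples preserve, with probability $1-\delta$, the order of the median costs of all candidate centers up to a factor $1+O(\epsilon)$.
This holds in every dimension and covers constrained medians.
\citet{gnettner2026} established dimension-invariant uniform consistency of the empirical spatial distribution function, which is the gradient of the median objective.
We therefore do not claim that dimension-free consistency is new in itself.
Our aim is the value of the error probability, which, to our knowledge, no earlier result determines.

\section{Theoretical Analysis}
\label{sec:main}

In this section, we introduce the margin and state the upper and lower bounds.
We then treat other distance functions and individual distributions.

\subsection{Definition of Margin}

For $\epsilon>0$, define
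\begin{align*}
\gamma_\mu(\epsilon):=\inf\left\{\frac{F(y)-F^*}{d(y,\Ys)}\;\middle|\;y\in\Y,\ d(y,\Ys)\ge\epsilon\right\},
\end{align*}
with the value $1$ if the set is empty.
Compactness gives $\gamma_\mu(\epsilon)>0$, and the triangle inequality gives $\gamma_\mu(\epsilon)\le1$.
Thus, a positive margin is not an assumption.
For $\gamma\in(0,1)$, put
\begin{align*}
\rho_m(\gamma):=\frac{(1-\gamma^2)^{m/2}}{1+\gamma\sqrt m}.
\end{align*}

\subsection{Consistency with Optimal Rate}

Our main result is the following.

\begin{theorem}[Dimension-free consistency with optimal rate]
\label{thm:main}
Let $d$ be the Frobenius distance.
For all $n$, $p$, $\mu$, $\epsilon>0$, $m\ge1$, and $\gamma\in(0,1)$ with $\gamma\le\gamma_\mu(\epsilon)$,
\begin{align*}
\Pr\left(d(\hat y,\Ys)\ge\epsilon\right)\le\min\left\{12,\ \frac{C}{1+\gamma\sqrt m}\right\}(1-\gamma^2)^{m/2}.
\end{align*}
\end{theorem}

\begin{theorem}[Minimax lower bound]
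\label{thm:lower}
Let $d$ be any distance function, $0<2\epsilon\le\operatorname{diam}\Y$, $\gamma\in(0,1)$, and $m\ge1$.
For every estimator $\check y$ based on $y_1,\ldots,y_m$, there is a law $\mu$ with a unique true embedding and $\gamma_\mu(\epsilon)\ge\gamma$ such that
\begin{align*}
\Pr\left(d(\check y,\Ys)\ge\epsilon\right)\ge
\begin{cases}
c\,\rho_m(\gamma),&\text{if $m$ is even or $\gamma\le1/2$},\\
c\,\rho_{m+1}(\gamma),&\text{otherwise}.
\end{cases}
\end{align*}
\end{theorem}

The lower bound comes from choosing between two embeddings by a majority vote.
Hence, at a given margin, searching the whole embedding space costs only a constant factor in error probability over deciding between two known candidates.

Standard concentration does not give this precision.
Even with a dimension-free bound on the expected uniform deviation, the bounded differences inequality yields only $\exp\{-(\gamma\sqrt m-C)_+^2/2\}$.
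Its exponent $\gamma^2/2$ is strictly smaller than $-\frac12\log(1-\gamma^2)$, and it loses a further factor $\exp(C\gamma\sqrt m)$.

\subsection{General Distance Functions}

Let $\mathcal N(\delta)$ be the smallest size of a $\delta$-net of $(\Y,d)$, and define the discretized entropy integral
\begin{align*}
H(\epsilon):=\sum_{k\ge1}2^{-k}\log\mathcal N(2^{-k}\epsilon/12).
\end{align*}
If $d$ is induced by any norm on distance matrices, then $\mathcal N(\delta)=O(\delta^{-np})$, so $H(\epsilon)<\infty$.

\begin{theorem}[Optimal rate for general distances]
\label{thm:general}
Let $d$ be any distance function under which $\Y$ is compact, and let $\gamma\in(0,1)$ satisfy $\gamma\le\gamma_\mu(\epsilon)$.
For all $m\ge1$,
\begin{align*}
\Pr\left(d(\hat y,\Ys)\ge\epsilon\right)\le Ce^{16H(\epsilon)}\rho_m(\gamma).
\end{align*}
Even if $H(\epsilon)=\infty$, for each $\eta<-\frac12\log(1-\gamma^2)$ this probability is at most $K\exp(-m\eta)$ for all $m\ge1$, where $K$ depends only on $(\Y,d)$, $\epsilon$, $\gamma$, and $\eta$.
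\end{theorem}

This theorem contains \eqref{eq:old} in its full generality.
The next proposition shows that its constant cannot be made absolute.

\begin{proposition}[Dimension dependence for the maximum norm]
\label{prop:max}
Let $d(y,y')=\max_{i,j}|X(y)_{(ij)}-X(y')_{(ij)}|$, and let $n=32m$.
There are $\mu$ and $\epsilon>0$ with $\gamma_\mu(\epsilon)\ge1/9$ and $\Pr(d(\hat y,\Ys)\ge\epsilon)\ge1/2$.
\end{proposition}

For this distance, a bound valid for all $m$ whose exponent depends only on the margin therefore needs a prefactor exponential in $n$.

\subsection{Distribution-Dependent Exponent}

A particular $\mu$ may be easier than the worst case with the same margin.
For $L\ge1$, let $\eta_L$ be the infimum of $\KL(\mu'\|\mu)+L\theta$ over all laws $\mu'$, numbers $\theta\ge0$, and embeddings $y$ such that
\begin{align*}
d(y,\Ys)\ge\epsilon\quad\text{and}\quad F_{\mu'}(y)\le F_{\mu'}(y')+\theta\,d(y,y')\quad\text{for all }y'\in\Y.
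\end{align*}
Let $\eta_\infty$ be the same infimum restricted to $\theta=0$.
It is the exponent that Sanov's theorem gives in the asymptotic upper bound of \citet{evans2024}.

\begin{proposition}[Distribution-dependent bound]
\label{prop:adaptive}
Let $d$ be the Frobenius distance.
For all $m\ge1$ and $L\ge1$, with $\ell:=2L+\log(10m)$,
\begin{align*}
\Pr\left(d(\hat y,\Ys)\ge\epsilon\right)\le\exp\left(-m\eta_L+L\sqrt{2m\ell}+2\ell\right).
\end{align*}
Moreover, $\eta_L\uparrow\eta_\infty$ as $L\to\infty$.
\end{proposition}

Letting $m\to\infty$ and then $L\to\infty$ recovers the asymptotic bound.
The correction terms do not involve $n$ or $p$.

\section{Implications for the Algorithm}
\label{sec:algo}

\paragraph{Number of runs.}
By Theorem~\ref{thm:main}, the error probability is at most $\alpha$ once
\begin{align*}
m\ge\frac{2\log(12/\alpha)}{-\log(1-\gamma^2)}.
\end{align*}
For $\gamma=1/2$ and $\alpha=0.05$, this requires $39$ runs for a dataset of any size.
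If $F(y)-F^*\ge\kappa\,d(y,\Ys)^2$ for all $y$, then $\gamma_\mu(\epsilon)\ge\min\{1,\kappa\epsilon\}$.
In that case, $d(\hat y,\Ys)\le\kappa^{-1}\sqrt{2\log(12/\alpha)/m}$ with probability at least $1-\alpha$.

\paragraph{Weiszfeld step.}
The implementation of \citet{tomo2025} runs the Weiszfeld iteration, which targets the median over the convex hull of $X(\Y)$, and then applies multidimensional scaling.
The proof of Theorem~\ref{thm:main} is valid for any compact subset of a Euclidean space.
It therefore applies to this intermediate median, with $\Ys$ and the margin defined over the convex hull.

\section{Discussion}
\label{sec:disc}

We have identified the worst-case error probability of MCE at a given margin up to an absolute constant, and we have shown that MCE is minimax optimal in this sense.

Several limitations remain.
The constant $12$ is suitable for numerical use, but the constant $C$ produced by our proof is very large.
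For odd $m$ and $\gamma$ near $1$, the upper and lower bounds differ by the factor $\sqrt{1-\gamma^2}$ that corresponds to one run.
The margin depends on $\mu$ and is not observed.
Finally, our results concern exact minimizers, and they do not cover the error of the multidimensional scaling step.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We write each comparison between two embeddings as an average of threshold tests and then average one-dimensional tail bounds.
Averaging against a fixed prior is the PAC-Bayesian method \citep{mcallester1999}.
The polynomial factor is obtained by exponential tilting, as in \citet{bahadur1960}, applied to pairs of tests.
Pairs of voters were used for a different purpose by \citet{lacasse2006}.

Let $\kl(q\|s):=q\log\frac qs+(1-q)\log\frac{1-q}{1-s}$, and put
\begin{align*}
r:=\frac{1-\gamma}{2},\qquad\lambda:=\log\frac{1-r}{r},\qquad\beta:=\frac{\gamma}{r(1+\gamma)}=\sinh\lambda,\qquad b:=\frac{\gamma^2}{8r}.
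\end{align*}
Note that $\beta/b=8/\{\gamma(1+\gamma)\}\ge4$, and that $\lambda\le3\gamma$ if $\gamma\le1/2$.
Events defined by an existential quantifier are bounded in outer probability.

For $y\ne y'$, define
\begin{align*}
f_{y,y'}(z):=\frac12+\frac{d(z,y')-d(z,y)}{2d(y,y')}\in[0,1].
\end{align*}
If $d(\hat y,\Ys)\ge\epsilon$ and $y^*\in\Ys$ is nearest to $\hat y$, then $f=f_{\hat y,y^*}$ satisfies
\begin{align}
\label{eq:bad}
\mu f\le r\quad\text{and}\quad\mu_mf\ge1/2 .
\end{align}

Fix a probability space $(G,\nu)$ and a jointly measurable real function $\xi_g(z)$ on $G\times\Y$.
We call $f$ a \emph{threshold mixture with weight $h$} if $h$ is a probability density with respect to $\nu$ and, for some measurable $\tau$,
\begin{align*}
f(z)=\int_G\int_0^1\ind\{\xi_g(z)>\tau(g,u)\}\,du\,h(g)\,d\nu(g).
\end{align*}
The first lemma follows from the classical Gaussian representation of the Euclidean norm.

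\begin{lemma}
\label{lem:gauss}
Let $d$ be the Frobenius distance, $\nu$ the standard Gaussian law on $\mathbb{R}^{n\times n}$, and $\xi_g(z)=\langle g,X(z)\rangle$.
Every $f_{y,y'}$ is a threshold mixture with $\int h^2d\nu=\pi$.
\end{lemma}

\begin{proof}
For real $a'<a$ and $t$,
\begin{align*}
|t-a'|-|t-a|=(a-a')\int_0^1\left(2\cdot\ind\{t>a'+u(a-a')\}-1\right)du .
\end{align*}
Also, $\|x\|_F=\sqrt{\pi/2}\int|\langle g,x\rangle|\,d\nu(g)$.
Take $t=\xi_g(z)$, $a=\xi_g(y)$, and $a'=\xi_g(y')$.
By the symmetry $g\mapsto-g$, the integral of $|t-a'|-|t-a|$ is twice its integral over $\{a>a'\}$.
This gives the representation with $\tau=a'+u(a-a')$ and $h=\sqrt{2\pi}\,(a-a')_+/d(y,y')$.
Since $(a-a')/d(y,y')$ is standard normal, $\int h\,d\nu=1$ and $\int h^2d\nu=\pi$.
\end{proof}

Let $\omega_1,\ldots,\omega_m$ be independent uniform variables on $[0,1]$, independent of the sample.
Define
\begin{align*}
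U_{g,i}:=\mu\{\xi_g>\xi_g(y_i)\}+\omega_i\,\mu\{\xi_g=\xi_g(y_i)\},\qquad N_g(s):=\#\{i:U_{g,i}\le s\}.
\end{align*}
For each $g$, the variables $U_{g,i}$ are i.i.d.\ uniform.
Given a threshold mixture $f$, let $\Pi$ be the law of $(g,s)$, where $s=\mu\{\xi_g>\tau(g,u)\}$ and $(g,u)$ has law $h\,d\nu\,du$.
If $\xi_g(y_i)>\tau(g,u)$, then $U_{g,i}\le s$. Hence,
\begin{align}
\label{eq:unif}
\E_\Pi[s]=\mu f,\qquad\E_\Pi[\ind\{U_{g,i}\le s\}]\ge f(y_i),\qquad\E_\Pi[N_g(s)]\ge m\,\mu_mf .
\end{align}

The next lemma carries out the averaging.
Part (a) uses the truncated-square comparison of \citet{pinelis1998}.

\begin{lemma}
\label{lem:avg}
Let $(W_g)_{g\in G}$ be a bounded, jointly measurable process with $\Pr(W_g>v)\le Be^{-v}$ for all $g$ and $v\in\mathbb R$.
The probability that $\int hW\,d\nu\ge0$ for some probability density $h$ is at most
\begin{itemize}
\item[(a)] $e^2AB/2$, if $h$ is restricted by $\int h^2d\nu\le A$;
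\item[(b)] $4e^{2A}B$, if $h$ is restricted by $\int h\log h\,d\nu\le A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On the event, $\int h(W+2)_+d\nu\ge2$, so $\int(W+2)_+^2d\nu\ge4/A$ by the Cauchy--Schwarz inequality.
Moreover, $\E(W_g+2)_+^2\le\int_0^\infty2tBe^{2-t}dt=2e^2B$.
Apply Fubini's theorem and Markov's inequality.

(b) Let $a=2A+2\log2$ and $T_g=(W_g+a)_+$.
On the event, the Gibbs variational inequality gives
\begin{align*}
\frac a2\le\frac12\int hT\,d\nu\le A+\log\int e^{T/2}d\nu,
\end{align*}
so $\int(e^{T/2}-1)\,d\nu\ge1$.
Moreover, $\E(e^{T_g/2}-1)\le\int_0^\infty\frac12e^{t/2}Be^{a-t}dt=Be^a$.
Conclude as in (a).
\end{proof}

We now bound a single family of thresholds.
The proof adapts the reverse martingale argument of \citet{reeve2024} from lines of slope one to other slopes.

\begin{lemma}
\label{lem:one}
Let $N(s)$ count how many of $m$ independent uniform variables lie in $[0,s]$, and let
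$W:=\sup_{s\in[0,1]}\{\lambda(N(s)-m/2)-m\beta(s-r)\}$.
Then $\Pr(W>v)\le(1-\gamma^2)^{m/2}e^{-v}$ for all $v\in\mathbb R$.
\end{lemma}

\begin{proof}
The affine function
\begin{align*}
\Gamma(q,s):=-\tfrac12\log(1-\gamma^2)+\lambda(q-\tfrac12)-\beta(s-r)
\end{align*}
is tangent to the jointly convex function $\kl$ at $(1/2,r)$, so $\Gamma\le\kl$.
It suffices to show that $\Pr(\sup_s\Gamma(N(s)/m,s)>t)\le e^{-mt}$ for $t>0$.

We may assume that $\Gamma>t$ somewhere in $[0,1]^2$.
Let $(q_0,s_0)$ minimize $\kl$ on $\{\Gamma\ge t\}\cap[0,1]^2$. The minimum $t_0$ is finite and at least $t$.
Since $\Gamma(s,s)\le0$ and $\Gamma$ increases in $q$, we have $q_0>s_0$, and finiteness gives $s_0>0$.
Also $q_0<1$, because $\kl$ has derivative $-\infty$ along a segment from $(1,s_0)$ into the open square.
The gradient of $\kl$ at $(q_0,s_0)$ is nonzero.
Therefore, $\Gamma(q_0,s_0)=t$, and this gradient is a positive multiple of $\nabla\Gamma$.

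Put $a=(q_0-s_0)/(1-q_0)$ and $\Psi(q,s)=q\log(1+a/s)-\log(1+a)$ for $s>0$.
The identities
\begin{align*}
1+a=\frac{1-s_0}{1-q_0},\qquad s_0+a=\frac{q_0(1-s_0)}{1-q_0}
\end{align*}
show that $\Psi$ and $\kl$ have the same value and gradient at $(q_0,s_0)$.
The function $a/\log(1+a/s)=\int_0^1s^{1-u}(s+a)^u\,du$ is concave in $s$.
Thus, $\{\Psi<t_0\}$ is the region strictly below a concave curve whose tangent at $(q_0,s_0)$ is the line $\{\Gamma=t\}$.
Consequently, $\Gamma\ge t$ implies $\Psi\ge t_0\ge t$.

For $s'<s$, given $(N(u))_{u\ge s}$, the count $N(s')$ is binomial with parameters $N(s)$ and $s'/s$.
Hence, $\exp\{m\Psi(N(s)/m,s)\}=(1+a/s)^{N(s)}(1+a)^{-m}$ is a nonnegative martingale as $s$ decreases from $1$, with initial value $1$.
By right-continuity, we may restrict $s$ to positive rationals, and Doob's maximal inequality gives the bound $e^{-mt}$.
\end{proof}

The supremum over $s$ costs the polynomial factor.
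We recover it by using two thresholds.
Averaging two distant thresholds reduces the variance, and this gain pays for a penalty that keeps both thresholds near $r$.

\begin{lemma}
\label{lem:two}
Let $(U_i,U_i')$, $i\le m$, be i.i.d.\ pairs with uniform marginals and arbitrary dependence within a pair.
Let $N$ and $N'$ be the corresponding counting functions, and define
\begin{align*}
V(s,s'):={}&\frac\lambda2\{N(s)+N'(s')-m\}-m\beta\left(\frac{s+s'}{2}-r\right)\\
&+\frac{mb}{4}\left\{2|s-s'|-|s-r|-|s'-r|\right\}.
\end{align*}
If $m\gamma^2\ge800$, then $\Pr(\sup_{[0,1]^2}V>v)\le C\rho_m(\gamma)e^{-v}$ for all $v\in\mathbb R$.
\end{lemma}

\begin{proof}
Let $w=1/(mb)=8r/(m\gamma^2)\le r/100$, and consider the grid of positive numbers $1-jw$, $j=0,1,\ldots$.
Fix grid points $s,s'$ and write $V=V(s,s')$.
On the cell $([s-w,s]\times[s'-w,s'])\cap[0,1]^2$, we have $V(\cdot,\cdot)\le V+R+R'+1$, where
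\begin{align*}
R:=\sup_{0\le t\le\min\{w,s\}}\left\{\frac{m\beta t}{2}-\frac\lambda2\left(N(s)-N(s-t)\right)\right\}
\end{align*}
and $R'$ is defined in the same way from $N'$ and $s'$.

\emph{Step 1: tilting.}
Let $\varphi_i=(\ind\{U_i\le s\}+\ind\{U_i'\le s'\})/2$ and $\bar s=(s+s')/2$.
Let $\delta=\Pr(\varphi_1=1/2)$, so that $\delta\ge|s-s'|$.
We have $e^\lambda-1=\gamma/r$ and $(e^{\lambda/2}-1)^2=(1-\sqrt{1-\gamma^2})/r\ge\gamma^2/(2r)$. Therefore,
\begin{align*}
Z:=\E e^{\lambda\varphi_1}=1+\frac{\gamma\bar s}{r}-\frac\delta2(e^{\lambda/2}-1)^2\le(1+\gamma)\{1+\beta(\bar s-r)-b\delta\}.
\end{align*}
Since $e^{-\lambda/2}(1+\gamma)=\sqrt{1-\gamma^2}$, it follows that
\begin{align}
\label{eq:mgf}
\E e^{V}\le(1-\gamma^2)^{m/2}e^{-mb\Delta/4},\qquad\Delta:=2\delta+|s-r|+|s'-r|.
\end{align}
Let $Q$ be the law with density $e^V/\E e^V$.
Under $Q$, the pairs are i.i.d.\ with density $e^{\lambda\varphi_i}/Z\in[e^{-\lambda},e^\lambda]$ relative to their original law.
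With $x:=v-1-R-R'$,
\begin{align}
\label{eq:tilt}
\Pr(V>x)=e^{1-v}\,\E[e^V]\,J,\qquad J:=\E_Q\left[e^{R+R'}e^{-(V-x)}\ind\{V>x\}\right].
\end{align}

\emph{Step 2: $\E_Qe^{4R}\le C$, and likewise for $R'$.}
If $\gamma>1/2$, then $R\le\beta/(2b)\le8$.
Suppose that $\gamma\le1/2$, so that $e^\lambda\le3$, $\lambda\le3\gamma$, and $mw\le4/\gamma^2$.
Let $\kappa(t)=Q(s-t<U_1\le s)$, which satisfies $e^{-\lambda}t\le\kappa(t)\le3w\le1/2$.
The process
\begin{align*}
S(t):=\frac{m\kappa(t)-(N(s)-N(s-t))}{1-\kappa(t)}
\end{align*}
is the usual martingale of an empirical distribution function under $Q$, with $S(0)=0$. We have
\begin{align*}
R\le\frac{mw}{2}(\sinh\lambda-\lambda e^{-\lambda})+\frac\lambda2\sup_tS(t).
\end{align*}
The first term is at most $Cmw\lambda^2\le C$.
Doob's $L^2$ inequality for the submartingale $e^{\lambda S(t)}$ gives $\E_Q\sup_te^{2\lambda S(t)}\le4\E_Qe^{2\lambda S(t_1)}$, where $t_1=\min\{w,s\}$.
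A binomial variable $T$ satisfies $\E e^{\theta(\E T-T)}\le e^{\theta^2\E T/2}$ for $\theta\ge0$.
Using this with $\theta\le4\lambda$ and $\E T\le3mw$ bounds the last expectation by $e^{24mw\lambda^2}\le C$.
This proves the claim, and hence $J\le C$ on every cell.

\emph{Step 3: $J\le C/(\gamma\sqrt m)$ if $\Delta\le r/4$.}
Here $\delta\le r/8$, $|\bar s-r|\le r/8$, and $Z\le3$.
Call an index $i$ free if $\varphi_i\in\{0,1\}$, $U_i\notin(s-w,s]$, and $U_i'\notin(s'-w,s']$. Then
\begin{align*}
\Pr(i\text{ is free},\ \varphi_i=1)&\ge\bar s-\delta/2-2w\ge r/2,\\
\Pr(i\text{ is free},\ \varphi_i=0)&=1-\bar s-\delta/2\ge1/4.
\end{align*}
Since $e^\lambda r=1-r\ge1/2$, both events have $Q$-probability at least $1/12$.

Condition on the set of free indices, of size $m'$, and on the values of all other pairs.
This determines $R$, $R'$, and $x$.
Under the conditional law, $V$ is a constant plus $\lambda$ times a binomial variable with $m'$ trials and success probability in $[1/12,11/12]$.
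Each atom of this variable has mass at most $C/\sqrt{m'+1}$.
Summing a geometric series and using $1-e^{-\lambda}\ge\gamma$, we find that the conditional expectation of $e^{-(V-x)}\ind\{V>x\}$ is at most $C/(\gamma\sqrt{m'+1})$.
Under $Q$, the number $m'$ is binomial with success probability at least $1/6$, so $\E_Q[1/(m'+1)]\le6/m$.
H\"older's inequality with exponents $4,4,2$ and Step~2 prove the claim.

\emph{Step 4: summation.}
If $\Delta>r/4$, then $e^{-mb\Delta/8}\le e^{-m\gamma^2/256}\le C/(\gamma\sqrt m)$.
Thus, $Je^{-mb\Delta/8}\le C/(\gamma\sqrt m)$ on every cell.
By \eqref{eq:mgf} and \eqref{eq:tilt}, each cell contributes at most
\begin{align*}
\frac{C(1-\gamma^2)^{m/2}e^{-v}}{\gamma\sqrt m}\exp\left(-\frac{|s-r|+|s'-r|}{8w}\right).
\end{align*}
The last factor has a bounded sum over the grid, whose spacing is $w$.
Since $\gamma\sqrt m\ge1$, the lemma follows.
\end{proof}

\begin{lemma}
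\label{lem:class}
Let $\mathcal F$ be a class of threshold mixtures over a common $(G,\nu,\xi)$.
The probability that some $f\in\mathcal F$ satisfies \eqref{eq:bad} is at most
\begin{itemize}
\item[(a)] $(e^2A/2)(1-\gamma^2)^{m/2}$, if all weights satisfy $\int h^2d\nu\le A$;
\item[(b)] $Ce^{4A}\rho_m(\gamma)$, if all weights satisfy $\int h\log h\,d\nu\le A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_g$ be the variable of Lemma~\ref{lem:one} built from $N_g$.
It is bounded, and it is jointly measurable because the supremum can be taken over rationals.
If $f$ satisfies \eqref{eq:bad}, then \eqref{eq:unif} gives
\begin{align*}
\int hW\,d\nu\ge\E_\Pi\left[\lambda(N_g(s)-m/2)-m\beta(s-r)\right]\ge0.
\end{align*}
Lemma~\ref{lem:avg}(a) proves (a).
Lemma~\ref{lem:avg}(b) proves (b) when $m\gamma^2<800$, since then $1+\gamma\sqrt m\le30$.

Now let $m\gamma^2\ge800$, and let $V_{g,g'}$ be the process of Lemma~\ref{lem:two} built from $N_g$ and $N_{g'}$.
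Draw $(g,s)$ and $(g',s')$ independently from $\Pi$.
By Jensen's inequality,
\begin{align*}
\E_{\Pi\otimes\Pi}|s-s'|\ge\E_\Pi|s-\mu f|\ge\E_\Pi|s-r|-(r-\mu f).
\end{align*}
Together with \eqref{eq:bad} and \eqref{eq:unif}, this yields
\begin{align*}
\E_{\Pi\otimes\Pi}[V_{g,g'}(s,s')]\ge m(\beta-b/2)(r-\mu f)\ge0.
\end{align*}
Thus, $\sup V_{g,g'}$ has a nonnegative integral against the density $h\otimes h$, whose entropy relative to $\nu\otimes\nu$ is at most $2A$.
Lemmas~\ref{lem:two} and~\ref{lem:avg}(b), applied on $G\times G$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:class} to the class of all $f_{y,y'}$, using \eqref{eq:bad} and Lemma~\ref{lem:gauss}.
Part (a) gives the constant $\pi e^2/2<12$.
Part (b) applies with $A=\log\pi$, because $\int h\log h\,d\nu\le\log\int h^2d\nu$ by Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

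\begin{proof}
We use Le Cam's two-point method.
Choose $z_0,z_1$ with $d(z_0,z_1)\ge2\epsilon$, and let $\mu^{(j)}$ put mass $1-r$ on $z_j$ and mass $r$ on $z_{1-j}$.
Under $\mu^{(j)}$, the triangle inequality gives $F(y)-F(z_j)\ge\gamma\,d(y,z_j)$.
Hence, $\Ys=\{z_j\}$ and the margin is at least $\gamma$.
No point is within distance less than $\epsilon$ of both $z_0$ and $z_1$, so the two error probabilities sum to at least
\begin{align*}
\sum_{k=0}^m\binom mk\min\{r^k(1-r)^{m-k},r^{m-k}(1-r)^k\}
=(1-\gamma^2)^{m/2}\sum_{k=0}^m2^{-m}\binom mk e^{-\lambda|k-m/2|}.
\end{align*}
By Stirling's formula, $2^{-m}\binom mk\ge c/\sqrt m$ whenever $|k-m/2|\le\sqrt m/2$.

If $\gamma\le1/2$, put $a=\min\{\sqrt m,1/\gamma\}\ge1$.
At least $a/2$ integers satisfy $|k-m/2|\le a/2$, and each has $\lambda|k-m/2|\le3/2$.
The last sum is therefore at least $ca/\sqrt m\ge c/(1+\gamma\sqrt m)$.

If $\gamma>1/2$, keep only $k=\lceil m/2\rceil$.
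This term is at least $c/\sqrt m$ for even $m$, and at least $ce^{-\lambda/2}/\sqrt m\ge c\sqrt{1-\gamma^2}/(2\sqrt m)$ for odd $m$.
The claim follows in both cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $d(y,y')\ge\epsilon$, $f=f_{y,y'}$, and $\zeta=2f-1$.
Replace $y$ and $y'$ by their nearest points in a fixed minimal $\delta$-net, where $\delta<\epsilon/2$.
The numerator and denominator of $\zeta$ each change by at most $2\delta$, and the new ratio still lies in $[-1,1]$.
Hence, $\zeta$ changes by at most $4\delta/\epsilon$ in the supremum norm.

Let $\zeta_k$ be this approximation for $\delta_k=2^{-k}\epsilon/12$.
Then $\|\zeta_k-\zeta\|_\infty\le2^{-k}/3$, and $\|\zeta_k-\zeta_{k-1}\|_\infty\le2^{-k}$ for $k\ge2$.
Let $\chi_0=0$, and let $\chi_k$ be $\zeta_k$ truncated to $[-1+2^{-k},1-2^{-k}]$.
Truncation of $t$ to $[-a,a]$ is $1$-Lipschitz in $(t,a)$ for the maximum norm.
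Thus, $\|\chi_k-\chi_{k-1}\|_\infty\le2^{-k}$ for all $k\ge1$, and $\chi_k\to\zeta$. Therefore,
\begin{align*}
f=\sum_{k\ge1}2^{-k}\sigma_k,\qquad\sigma_k:=\frac{1+2^k(\chi_k-\chi_{k-1})}{2}\in[0,1].
\end{align*}
As $y$ and $y'$ vary, $\sigma_k$ ranges over a set $\Sigma_k$ of at most $\mathcal N(\delta_k)^4$ functions.

Take $G=\{(k,\sigma):k\ge1,\ \sigma\in\Sigma_k\}$, $\nu\{(k,\sigma)\}=2^{-k}/|\Sigma_k|$, $\xi_{(k,\sigma)}=\sigma$, and $\tau(g,u)=u$.
Then $f$ is a threshold mixture whose weight equals $|\Sigma_k|$ at $(k,\sigma_k)$ and vanishes elsewhere.
Its entropy is $\sum_k2^{-k}\log|\Sigma_k|\le4H(\epsilon)$, and Lemma~\ref{lem:class}(b) proves the first claim.

For the second claim, use a single $\delta$-net and put $\theta=2\delta/\epsilon<\gamma/4$.
If $f$ satisfies \eqref{eq:bad}, its approximation $\tilde f$ satisfies $\mu\tilde f\le r+\theta$ and $\mu_m\tilde f\ge1/2-\theta$.
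A union bound and Theorem~1 of \citet{hoeffding1963} bound the probability by
$\mathcal N(\delta)^2\exp\{-m\,\kl(1/2-\theta\|r+\theta)\}$.
This exponent tends to $-\frac12\log(1-\gamma^2)$ as $\delta\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:max}}

\begin{proof}
We use configurations on the first coordinate axis.
Let $y^0\in\mathbb R^n$ be the increasing, equally spaced, normalized configuration, and let $k=n/4=8m$.
Let $v_j\in\mathbb R^n$ equal $(1,-1,-1,1)$ on the $j$th block of four indices and zero elsewhere.
These vectors are orthogonal to each other, to $y^0$, and to the constants.
For $a\in[-1,1]^k$ and small $\delta>0$,
\begin{align*}
y(a):=\sqrt{1-4\delta^2\|a\|_2^2/n}\;y^0+\delta\sum_ja_jv_j
\end{align*}
is normalized and increasing.
The distance between two increasing configurations is the range of their difference.
Hence, measuring $d$ in units of $2\delta$, we have $d(y(a),y(a'))=\|a-a'\|_\infty+o(1)$ uniformly as $\delta\to0$.

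Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^k$.
Let $\mu$ put mass $1/8$ on $y^0$ and spread the rest uniformly over the $2k$ points $y(\pm\mathbf e_j)$.
The triangle inequality for each pair $y(\pm\mathbf e_j)$ gives $F(y)-F(y^0)\ge d(y,y^0)/8-o(1)$, uniformly in $y\in\Y$.
Thus, $\Ys$ lies within $o(1)$ of $y^0$, and $\gamma_\mu(1/10)\ge1/9$ for small $\delta$.

Call an observation exceptional if it equals $y^0$, or if it equals $y(\pm\mathbf e_j)$ and $y(\mp\mathbf e_j)$ is also observed.
The expected fraction of exceptional observations is at most $1/8+m/(2k)=3/16$.
By Markov's inequality, this fraction is at most $3/8$ with probability at least $1/2$.
Set $a_j=\pm1/2$ if $y(\pm\mathbf e_j)$ is observed and $y(\mp\mathbf e_j)$ is not, and set $a_j=0$ otherwise.
Moving from $y^0$ to $y(a)$ reduces the distance to each nonexceptional observation by $1/2+o(1)$.
It increases the other distances by at most $1/2+o(1)$.
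On the event above, $F_m(y^0)-F_m(\hat y)\ge1/8-o(1)$.
Since $F_m$ is $1$-Lipschitz, $d(\hat y,\Ys)\ge1/10$ for small $\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:adaptive}}

The proof replaces a mixture by an average of $k$ sampled thresholds, a device from \citet{schapire1998}.

\begin{proof}
We may assume that some $y$ has $d(y,\Ys)\ge\epsilon$. Fix $\eta<\eta_L$.
For such a $y$, let $\mathcal C_y$ be the convex hull of the constant $1/2$ and the functions $f_{y,y'}$, $y'\ne y$.
We have $1/2=(f_{y,y'}+f_{y',y})/2$.
A convex combination of threshold mixtures is a threshold mixture with the averaged weight, as is seen by splitting the range of $u$.
Hence, every $f\in\mathcal C_y$ has a weight with $\int h^2d\nu\le\pi$.

The smallest admissible $\theta$ for $(\mu',y)$ is $\sup_{f\in\mathcal C_y}\mu'(1-2f)$.
The minimax theorem of \citet{sion1958} and the Gibbs variational formula give
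\begin{align*}
\eta_L\le\inf_{\mu'}\sup_{f\in\mathcal C_y}\{\KL(\mu'\|\mu)+L\mu'(1-2f)\}=\sup_{f\in\mathcal C_y}\left\{-\log\mu\, e^{L(2f-1)}\right\}.
\end{align*}
The minimax theorem applies because $\mu'$ may be restricted to the weakly compact convex set $\{\KL(\cdot\|\mu)\le2L\}$.
On this set, the objective is convex and lower semicontinuous in $\mu'$, and it is affine and continuous in $f$.
Every $f\in\mathcal C_{\hat y}$ has $\mu_mf\ge1/2$.
So, if $d(\hat y,\Ys)\ge\epsilon$, some such $f$ also satisfies $\log\mu\,e^{L(2f-1)}\le-\eta$.

In the law $\Pi$ of this $f$, round $s$ up to a multiple of $1/J$, where $J=\lceil e^{2L}m\rceil$.
Let $(z,(U_g)_g)$ be an independent copy of $(y_1,(U_{g,1})_g)$, and let $\E'$ denote expectation over this copy.
By \eqref{eq:unif}, $\tilde f:=\E_\Pi\ind\{U_g\le s\}$ satisfies $\tilde f\ge f(z)$ and $\E'[\tilde f-f(z)]\le1/J$.
Since $\mu\,e^{L(2f-1)}\ge e^{-L}$, it follows that $\log\E'e^{L(2\tilde f-1)}\le-\eta+2L/m$.

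For $k$ pairs $(g_l,s_l)$, define
\begin{align*}
\psi_i:=\frac Lk\sum_{l=1}^k\left(2\cdot\ind\{U_{g_l,i}\le s_l\}-1\right),\qquad\Lambda:=\log\E'e^{\psi},
\end{align*}
where $\psi$ is the same expression for the independent copy.
Draw the pairs independently from $\Pi$.
Then $\E_{\Pi^k}\sum_i\psi_i\ge0$ by \eqref{eq:unif}.
Jensen's inequality and Hoeffding's lemma give $\E_{\Pi^k}\Lambda\le-\eta'$, where $\eta':=\eta-2L/m-L^2/(2k)$.
Therefore,
\begin{align*}
W_{g_1,\ldots,g_k}:=\max_{s_1,\ldots,s_k\in\{0,1/J,\ldots,1\}}\left\{\sum_{i=1}^m\psi_i-m\Lambda\right\}-m\eta'
\end{align*}
has a nonnegative integral against $h^{\otimes k}$.
Markov's inequality and a union bound give $\Pr(W_{g_1,\ldots,g_k}>v)\le(J+1)^ke^{-m\eta'-v}$.
Apply Lemma~\ref{lem:avg}(a) on $G^k$ with $A=\pi^k$.
Since $\pi(J+1)\le e^\ell$ and $e^{2+2L}/2\le e^\ell$, the error probability is at most
\begin{align*}
\exp\{-m\eta+mL^2/(2k)+k\ell+\ell\}.
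\end{align*}
Choose $k=\lceil L\sqrt{m/(2\ell)}\rceil$ and let $\eta\uparrow\eta_L$.

Finally, $\eta_L$ is nondecreasing and at most $\eta_\infty$.
If it is bounded, nearly optimal triples $(\mu'_L,\theta_L,y_L)$ have $\theta_L\to0$.
By compactness, a subsequence converges to a triple that is admissible with $\theta=0$.
Lower semicontinuity of $\KL$ gives $\eta_\infty\le\lim_L\eta_L$.
\end{proof}

\end{document}
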